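# Utility Curvature and the Price of Worst Case Delay in Opportunistic Scheduling

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask how the shape of the utility functions affects the cost of a worst case delay guarantee. We consider one-hop networks with at least two users and arbitrary arrivals and channels. Data must be delivered within $W$ slots, and the utility of the long-run throughput is compared with the average per-frame utility of a $T$-slot lookahead policy. Scheduling with $\epsilon$-persistent service queues guarantees a gap of $O(\sqrt{T/W})$. For $W\ge 4T$ and $W$ sufficiently large, we find the order of the optimal worst case gap for all non-constant, non-decreasing, concave utilities of bounded slope. We treat schedulers that can time-share a slot (with $T\ge2$) and deterministic schedulers that cannot. For the utility $\log(1+r)$, the gap is $\Theta(T/W)$ in the first case and $\Theta(T/W+W^{-2/3})$ in the second. The square root is necessary exactly when some utility is linear near zero. Our algorithm sets each user's persistent service rate according to its consumer surplus. Curvature does not help in multi-hop networks: for $T\geq2$, one session and one relay force a gap of $\Omega(\sqrt{T/W})$ under every such utility.**

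***Index Terms*— Queueing analysis, utility maximization, deadlines, lower bounds, wireless networks**

## I. INTRODUCTION

This paper seeks the least utility that a wireless scheduler must give up in order to guarantee a worst case delay of $W$ slots, when traffic and channels are arbitrary. We show that the answer depends on the curvature of the utility functions at small rates.

Neely [1] obtains worst case delay guarantees with $\epsilon$-persistent service queues, which force every backlogged user to be served, or to drop data, at a fixed rate $\epsilon$. With a Lyapunov parameter $V$, the delay is $O(V/\epsilon)$. The utility is within $O(T/V)$ of a $T$-slot lookahead target that must itself obey the $\epsilon$ requirement, and this requirement can cost a further $\Theta(\epsilon)$. Against the unrestricted target, the best tuning therefore guarantees a gap of $O(\sqrt{T/W})$. Equivalently, a gap $\delta$ calls for a delay of $O(T/\delta^2)$. Concave utilities receive the same guarantee as linear ones.

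We show that a concave utility pays for some persistent service by itself. The lookahead target averages utilities over frames, while the scheduler is scored on its average throughput. Persistence is costly only in frames where the lookahead policy gives a user very little, and in those frames concavity favors the scheduler. This yields an explicit formula for the order of the optimal one-hop gap (Theorems 1 and 2). For the logarithmic utility used as the example in [1], the optimal delay is $\Theta(T/\delta)$ with time-sharing and $T\ge2$. It is $\Theta(T/\delta+\delta^{-3/2})$ for deterministic schedulers without time-sharing, which is the setting of [1]. Other utilities produce every exponent between $1/2$ and $1$. A single relay removes the advantage (Theorem 3). All lower bounds are worst case over channel models, and a particular model may be easier.

The lookahead metric is developed in [2], and deadlines with i.i.d. traffic are treated in [3]. Liang and Modiano [4] study regret and backlog against window-constrained adversaries, without deadlines. They prove a lower bound linear in the window size and attain it for finite sets of network events. Dual descent for non-stationary allocation problems is analyzed in [5]. Andrews and Zhang [6] show that adversarial rates from an infinite set can destabilize every online scheduler, and our lower bounds use their idea of varying the rate at which service to two users can be exchanged. We know of no earlier work relating the cost of a deadline on arbitrary sample paths to the shape of the utility.

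Three parts of our algorithm have precedents. Padding with dummy data is a variant of persistent service [1][7]. Minimizing the exact quadratic drift, rather than its linearization, appears in [8]. Learning a linearization of a concave objective follows [9] and the auxiliary variables of [1].

Section II gives the one-hop model, the algorithm, and the main results. Section III proves the lower bound, and Section IV treats multi-hop networks.

## II. FORMULATION FOR ONE-HOP NETWORKS

There are $M$ users and slots $t\in\{0,1,2,\ldots\}$. On slot $t$, user $m$ receives $A_m(t)\in[0,1]$ units of divisible data. The channel determines a non-empty compact set $\mathcal U(t)\subseteq[0,1]^M$ of rate vectors, with convex hull $\mathcal B(t)$. A *sample path* is any sequence $(\boldsymbol A(t),\mathcal U(t))$.

The scheduler knows the sample path up to and including slot $t$. It chooses a vector $\boldsymbol\mu(t)$ and delivers up to $\mu_m(t)$ units of the type-$m$ data that arrived on earlier slots. We use $\chi$ to distinguish two cases:

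- $\chi=0$ (time-sharing): any $\boldsymbol\mu(t)\in\mathcal B(t)$ is allowed.
- $\chi=1$ (no time-sharing): $\boldsymbol\mu(t)$ must lie in $\mathcal U(t)$.

Data may be discarded at any time. An algorithm has *worst case delay* $W$ if everything it delivers is delivered within $W$ slots of arrival. Let $\overline y_m(t)$ be the amount of type-$m$ data delivered in the first $t$ slots, divided by $t$.

Each utility $g_m$ is continuous, concave, and non-decreasing on $[0,1]$, with $g_m(0)=0$ and maximum slope at most 1. We assume that $\kappa\triangleq\min_m g_m(1)>0$. Throughout, $T$ and $W$ are positive integers with $W\ge4T$, and $x^+\triangleq\max[x,0]$.

### A. The T-Slot Lookahead Utility

Frame $k$ consists of slots $kT,\ldots,kT+T-1$. Define $util_k^*(T)$ as the optimal value of the following problem, where sums over $t$ range over frame $k$:

$$\begin{aligned}\text{Maximize:}\quad&\textstyle\sum_{m}g_m(r_m)\\ \text{Subject to:}\quad&\textstyle 0\le Tr_m\le\min\left[\sum_tA_m(t),\ \sum_t\mu_m(t)\right]\quad\forall m\\ &\boldsymbol\mu(t)\in\mathcal B(t)\quad\forall t\end{aligned}\tag{1}$$

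This is the lookahead problem of [1] with $\epsilon=0$, so its value is at least that of the target used there. The *gap* of an algorithm on a sample path is

$$\limsup_{K\to\infty}\left[\frac1K\sum_{k=0}^{K-1}util_k^*(T)-\sum_{m=1}^Mg_m(\overline y_m(KT))\right].\tag{2}$$

For a randomized algorithm, the second sum is replaced by its expectation unless we state otherwise.

### B. Utility Curvature and Consumer Surplus

For $r\in[0,1]$, define

$$c_m(r)\triangleq2g_m(r/2)-g_m(r),\qquad v(r)\triangleq\frac{r^2T+\chi r}{W}.$$

By concavity, $c_m$ is non-negative and non-decreasing, and $c_m(r)=0$ exactly when $g_m$ is linear on $[0,r]$. Also $c_m(1)\le g_m(1/2)\le1/2$. The quantity that determines the optimal gap is

$$\Delta_m\triangleq\sup_{0<r\le1}\ \frac{v(r)}{c_m(r)+\sqrt{v(r)}}.\tag{3}$$

Taking $r=1$ for the lower bound, and dropping $c_m$ for the upper bound, gives

$$\frac{2T}{3W}\le\Delta_m\le\sqrt{\frac{2T}{W}}.\tag{4}$$

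The *consumer surplus* of user $m$ at a price $w\in[0,1]$ is

$$\phi_m(w)\triangleq\max_{0\le r\le1}[g_m(r)-wr]\in[0,1].$$

For intuition, suppose the lookahead policy gives a user rate $r$ on some frame. We shall see that persistence at rate $\epsilon$ costs two things on that frame. Its limit on the buffer size costs $2v(r)/\epsilon$, and its padding costs $(\epsilon-r)^+$. The next lemma shows that, for the right $\epsilon$, both are covered up to $O(\Delta_m)$ by the height of the line $\phi_m(w)+wr$ above $g_m(r)$.

*Lemma 1:* (Surplus Pays for Persistence) Fix $m$ and $w\in[0,1]$, and let $\epsilon=\phi_m(w)/2+8\Delta_m$. Then for all $r\in[0,1]$:

$$wr-\frac{2v(r)}{\epsilon}-(\epsilon-r)^+\ \ge\ g_m(r)-\phi_m(w)-17\Delta_m.$$

*Proof:* Omit the subscript $m$. Write $\phi=\phi(w)$ and $G=\phi+wr-g(r)\ge0$. Since $g(r)\le r$, we have $G\ge(\phi-r)^+$. Hence

$$(\epsilon-r)^+\le(\phi/2-r)^++8\Delta\le G/2+8\Delta.\tag{5}$$

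By (3), $v\le\Delta c+\Delta\sqrt v\le\Delta c+\Delta^2/2+v/2$, so $v\le2\Delta c+\Delta^2$. Further, $g(r/2)\le\phi+wr/2$ implies $c(r)\le\phi+G$. Using $\epsilon\ge\phi/2$ and $\epsilon\ge8\Delta$:

$$\frac{2v(r)}\epsilon\le\frac{4\Delta\phi+4\Delta G+2\Delta^2}{\epsilon}\le8\Delta+\frac G2+\frac\Delta4.\tag{6}$$

The sum of (5) and (6) is at most $G+17\Delta$, which is the claim. □

### C. Worst-Case Delay Via Padded Buffers

Let $J\triangleq\lfloor W/T\rfloor-1$. Given $\epsilon_m>0$, user $m$ keeps a FIFO buffer of capacity $V_m\triangleq JT\epsilon_m$. Since $W\ge4T$:

$$\epsilon_mW/2\le V_m\le\epsilon_mW.\tag{7}$$

Arrivals are held aside until the end of their frame. If they total less than $\epsilon_mT$, they are padded up to $\epsilon_mT$ with dummy data. The batch then joins the tail of the buffer, and any excess over $V_m$ is dropped from the *head*. Service also removes data from the head, whether it is real or dummy. Let $X_m(t)$ be the buffer content at the start of slot $t$.

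*Lemma 2:* (Worst-Case Delay) Under any transmission decisions, all delivered data has delay at most $W$.

*Proof:* Data from frame $k$ joins the buffer at the end of that frame. By the end of frame $k+J$, at least $JT\epsilon_m=V_m$ units have joined behind it, and none of them can leave before it does. Thus it has been served or dropped by then. Its delay is less than $(J+1)T\le W$. □

### D. The Dynamic Algorithm

Divide time into *epochs* $i=1,2,\ldots$ of $L\triangleq6W^2$ slots. Each user has a weight $w_m\in[0,1]$, initially 0, that is fixed during an epoch. An epoch starts with empty buffers and uses only the frames lying wholly inside it. Arrivals on its other slots are discarded, as is anything left at its end. Epoch $i$ runs as follows:

- (Persistence) Set $\epsilon_m=\phi_m(w_m)/2+8\Delta_m$ and $V_m=JT\epsilon_m$.
- (Transmission) On each slot, choose an allowed $\boldsymbol\mu(t)$ to minimize
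$$\sum_{m=1}^M\frac{w_m}{V_m}\left[(X_m(t)-\mu_m(t))^+\right]^2.\tag{8}$$
- (Buffer Updates) At the end of each frame, append the padded batches as in Section II-C.
- (Weights) At the end of the epoch, let $y_m(i)$ be the amount of real type-$m$ data delivered in it, divided by $L$. Let $\gamma_m(i)$ maximize $g_m(\gamma)-w_m\gamma$ over $[0,1]$. Replace $w_m$ by the projection onto $[0,1]$ of $w_m+(\gamma_m(i)-y_m(i))/\sqrt i$.

### E. Algorithm Performance

*Theorem 1:* For either value of $\chi$:

(a) The above deterministic algorithm has worst case delay $W$.

(b) On every sample path, its gap is at most $18\sum_m\Delta_m$.

(c) There is a randomized variant with worst case delay $W$ that does not use $T$. On each fixed sample path, with probability 1, its realized gap obeys the bound in (b) for all $T\le W/4$ simultaneously.

*Theorem 2:* Suppose $M\ge2$ and $W\ge\max[4T,8/\kappa]$. Consider any algorithm with worst case delay $W$, in either of these settings:

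(a) $\chi=0$ and $T\ge2$, with randomization allowed.

(b) $\chi=1$ and $T\ge1$, with the algorithm deterministic.

Then there is a sample path on which its gap is at least $c_0\kappa^6\max_m\Delta_m$, where $c_0>0$ is an absolute constant.

Thus, in both settings the optimal worst case gap is $\Theta(\max_m\Delta_m)$, with constants depending only on $M$ and $\kappa$.

*Corollary 1:* Under the assumptions of Theorem 2, if all users have the same fixed utility $g$, the optimal worst case gap has the following order:

| Utility $g(r)$ | Setting (a) | Setting (b) |
|---|---|---|
| $\theta\log(1+r/\theta)$, $\theta>0$ | $T/W$ | $T/W+W^{-2/3}$ |
| $r-r^p/p$, $p\ge2$ | $(T/W)^{\frac{p}{2p-2}}$ | $(T/W)^{\frac{p}{2p-2}}+W^{-\frac{p}{2p-1}}$ |
| linear on some $[0,r_0]$, $r_0>0$ | $\sqrt{T/W}$ | $\sqrt{T/W}$ |

For general fixed utilities, the optimal gap is $\Theta(\sqrt{T/W})$ if some $g_m$ is linear near zero. Otherwise it is $o(\sqrt{T/W})$ as $T/W\to0$.

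*Proof:* Up to constant factors, $\Delta_m$ is the sum of two suprema over $r$:

$$\sup_r\min\left[\frac{r^2T}{Wc_m(r)},\ r\sqrt{\frac TW}\right]+\chi\sup_r\min\left[\frac{r}{Wc_m(r)},\ \sqrt{\frac rW}\right].$$

If $c_m(r)=\Theta(r^p)$ with $p\ge2$, the two minima balance at $r=(T/W)^{1/(2p-2)}$ and $r=W^{-1/(2p-1)}$, respectively. This gives the second row. It also gives the first, since there $c_m(r)=\theta\log\left(1+\frac{r^2}{4\theta(\theta+r)}\right)=\Theta(r^2)$.

If $c_m(r_0)=0$, then $\Delta_m\ge r_0\sqrt{T/W}$, which matches (4). If $c_m(r_0)>0$ for every $r_0>0$, then $v(r)\le2rT/W$ gives

$$\Delta_m\le\max\left[\sqrt{2r_0T/W},\ \frac{2T}{Wc_m(r_0)}\right]$$

for every $r_0\in(0,1]$. Hence $\Delta_m=o(\sqrt{T/W})$. □

### F. Proof of Theorem 1

Part (a) is Lemma 2. For part (b), assign to the buffer of user $m$ the value

$$\Psi_m(X)\triangleq w_m\left(X-\frac{X^2}{2V_m}\right).$$

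This quadratic increases on $[0,V_m]$ and has its global maximum, at most $V_m/2$, at $X=V_m$.

The usual $T$-slot drift bound has an error of order $T^2/V_m$. This is too large here, because $V_m$ may be of order $T$. The next lemma bounds the error using only the rates of the *lookahead* policy, however large the actual arrivals and transmissions are.

*Lemma 3:* (T-Slot Drift) Consider a frame inside an epoch, and let $r_m$ and $\boldsymbol\mu^*(t)$ solve (1) for it. Let $D_m$ be the total real and dummy data served from buffer $m$ during the frame. Let $X_m$ be the content at the start of the frame, and $X_m'$ the content after its batch is appended. Then

$$\sum_m\left[w_mD_m+\Psi_m(X'_m)-\Psi_m(X_m)\right]\ge T\sum_m\left[w_mr_m-\frac{2v(r_m)}{\epsilon_m}\right].$$

*Proof:* Choose $\zeta_m\in[0,1]$ so that $\lambda_m(t)\triangleq\zeta_m\mu_m^*(t)$ sums to $r_mT$ over the frame. Let $\boldsymbol\xi(t)$ be a random allowed rate vector with mean $\boldsymbol\mu^*(t)$, taking $\boldsymbol\xi(t)=\boldsymbol\mu^*(t)$ if $\chi=0$. Since $0\le\xi_m(t)\le1$, in both cases

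$$\zeta_m^2\,\mathbb E[\xi_m(t)^2]\le\lambda_m(t)^2+\chi\lambda_m(t).$$

When service lowers a buffer from $X$ to $Y$, the resulting gain is

$$w_m(X-Y)+\Psi_m(Y)-\Psi_m(X)=\frac{w_m}{2V_m}(X^2-Y^2).$$

Rule (8) maximizes the sum of these gains, so it does at least as well as $\boldsymbol\xi(t)$ does on average. Also $[(X-\xi_m)^+]^2\le(X-\zeta_m\xi_m)^2$. The total gain on slot $t$ is therefore at least

$$\sum_m\frac{w_m}{V_m}\left[X_m(t)\lambda_m(t)-\frac{\lambda_m(t)^2+\chi\lambda_m(t)}2\right].$$

Let $Y_m$ be the content just before the batch is appended. Nothing enters the buffer earlier in the frame, so $X_m(t)\ge Y_m$. Using $\sum_t\lambda_m(t)^2\le(r_mT)^2$, the gain from service over the frame is at least

$$\sum_m\frac{w_m}{V_m}\left[Y_mr_mT-\frac{(r_mT)^2+\chi r_mT}{2}\right].\tag{9}$$

By (1), the batch has size at least $r_mT$, so $X_m'\ge\min[V_m,Y_m+r_mT]$. The shape of $\Psi_m$ then gives $\Psi_m(X_m')\ge\Psi_m(Y_m+r_mT)$. That is:

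$$\Psi_m(X_m')-\Psi_m(Y_m)\ge w_mr_mT-\frac{w_m}{V_m}\left[Y_mr_mT+\frac{(r_mT)^2}2\right].\tag{10}$$

Sum (10) over $m$ and add (9). The terms in $Y_m$ cancel. The remaining error for user $m$ is at most $((r_mT)^2+\chi r_mT)/V_m=TWv(r_m)/V_m$. By (7), this is at most $2Tv(r_m)/\epsilon_m$. □

The arrivals of user $m$ in the frame total at least $r_mT$, so the padding added is at most $T(\epsilon_m-r_m)^+$. Over an epoch, the real data delivered is at least the total served minus the total padding.

Let $\mathcal F_i$ be the set of frames inside epoch $i$, and write $w_m(i)$ for its weights. Sum Lemma 3 over $\mathcal F_i$, subtract the padding (using $w_m\le1$), and apply Lemma 1 to each frame. Since the buffers start empty and $T|\mathcal F_i|\le L$, we obtain

$$L\sum_m\left[\phi_m(w_m(i))+w_m(i)y_m(i)\right]\ge T\sum_{k\in\mathcal F_i}util_k^*(T)-17L\sum_m\Delta_m-\sum_m\frac{V_m}2.\tag{11}$$

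By (4) we have $\epsilon_m\le7$, so $V_m/2\le3.5W$. Of the frames that start in the first $N$ epochs, at most $N$ cross an epoch boundary, and each has $T\,util_k^*(T)\le MW/4$. These two boundary effects total at most $4MW$ per epoch. By (4), $4MW\le L\sum_m\Delta_m$. Hence

$$\frac1N\sum_{i=1}^N\sum_m\left[\phi_m(w_m(i))+w_m(i)y_m(i)\right]\ge\frac T{NL}\sum_{k<NL/T}util_k^*(T)-18\sum_m\Delta_m.\tag{12}$$

The weight update is projected subgradient descent on the convex functions $w\mapsto\phi_m(w)+wy_m(i)$. The domain is $[0,1]$, the subgradients $y_m(i)-\gamma_m(i)$ lie in $[-1,1]$, and the steps are $1/\sqrt i$. By [10, Theorem 1], its total over $N$ rounds exceeds that of any fixed $w$ by at most $\frac32\sqrt N$.

Take the fixed $w\in[0,1]$ to be a supergradient of $g_m$ at $\overline y=\overline y_m(NL)$. Then $\phi_m(w)+w\overline y=g_m(\overline y)$, so the left side of (12) is at most

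$$\sum_mg_m(\overline y_m(NL))+\frac{3M}{2\sqrt N}.$$

Moving the horizon by less than one epoch changes both terms of (2) by $O(1/N)$. This proves (b).

For (c), simulate the algorithm in each epoch for every $T\le W/4$, using common weights. Implement one copy, drawn at the start of the epoch, and update the weights from its deliveries. The payoff of a copy is its value of $\sum_mw_m(i)y_m(i)\in[0,M]$. All payoffs are known at the end of the epoch, and they do not depend on the current draw.

For such bounded payoffs, exponential weighting is Hannan consistent [11, Chapter 4]: with probability 1, its average payoff is asymptotically at least that of every fixed copy. Inequality (11) holds for each copy under any weights. Thus (12) holds for the implemented deliveries up to $o(1)$, for every $T$, and the rest of the proof is unchanged. □

## III. LOWER BOUNDS

### A. The Sample Paths

Label the users so that user 1 has the largest $\Delta_m$. Only users 1 and 2 receive data, and $A_2(t)=1$ for all $t$. Fix $r\in(0,\kappa]$, and define

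$$a\triangleq r/2,\qquad\rho\triangleq\kappa/2,\qquad n_0\triangleq T\lceil W/T\rceil\in[W,2W].$$

Time is divided into cycles. Each consists of an *active period* of $n$ slots, where $n$ is a multiple of $T$, followed by an *outage* of $n_0$ slots. During an outage, $A_1(t)=0$ and the only rate vector is $(0,\rho)$. During an active period, $A_1(t)=a$ and there are two rate vectors:

$$(h,\ b_t)\qquad\text{and}\qquad(0,\ b_t+\rho hp_t),\tag{13}$$

where $h,p_t\in[0,1]$. Thus user 2 has a private channel of rate $b_t$, and $p_t$ is the price of giving a shared channel to user 1. Let $x_t$ be the fraction of slot $t$ for which the algorithm uses the first vector.

Each construction comes with a *reference schedule* $x_t^*\in[0,1]$. In every active frame, it offers exactly $aT$ units of service to user 1 and $\rho T$ to user 2. With sums over one active period, define

$$z_t\triangleq h(x_t^*-x_t),\qquad q\triangleq\sum_tz_t,\qquad\Lambda\triangleq q^+-\sum_tp_tz_t.$$

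Here $q^+$ is the algorithm's shortfall on user 1, and $\rho\sum_tp_tz_t$ is the extra service it offers to user 2.

*Lemma 4:* (Loss in One Period) Whatever happened in earlier cycles, the rates (13) and the reference schedule can be chosen as follows.

(a) If $T\ge2$, there is a random choice, independent of the algorithm, such that $\mathbb E[\Lambda]\ge\sqrt{r^2Tn}/48$.

(b) If the algorithm is deterministic with $x_t\in\{0,1\}$, and $rn\ge8$, there is a choice such that $\Lambda\ge\sqrt{rn}/48$.

*Proof:* See Appendix A. □

Both bounds have the form $\sqrt{Wun}/48$, with $u=r^2T/W$ in (a) and $u=r/W$ in (b).

### B. Proof of Theorem 2

Type-1 data cannot be delivered after waiting through an outage. So in one cycle the algorithm delivers at most $an-q^+$ units to user 1. It delivers at most $\rho(n+n_0)+\rho\sum_tp_tz_t$ units to user 2. By the reference schedule, $util_k^*(T)$ is at least $g_1(a)+g_2(\rho)$ on active frames, and at least $g_2(\rho)$ on the others.

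Let $s_1$ and $s_2$ be the right derivatives of $g_1$ at $a$ and of $g_2$ at $\rho$. If $s$ is the right derivative of $g_m$ at $y<1$, then $\kappa\le g_m(y)+s(1-y)\le y+s$. Hence $s_1,s_2\in[\rho,1]$. Define $\psi\triangleq g_1(a)-s_1a$. Since $g_1(2a)\le g_1(a)+s_1a$, we have $\psi\le c_1(r)$. By concavity, for all $y$:

$$g_1(y)\le\psi+s_1y,\qquad g_2(y)\le g_2(\rho)+s_2(y-\rho).$$

After any whole number of cycles, the bracket in (2) is therefore at least the average over cycles of

$$\frac{s_1q^+-s_2\rho\sum_tp_tz_t-\psi n_0}{n+n_0}\ \ge\ \frac{s_2\rho\Lambda-2Wc_1(r)}{n+n_0},\tag{14}$$

where we have used $s_1\ge s_2\rho$.

Write $c=c_1(r)$ and $\Gamma\triangleq1+192c/(\rho^2\sqrt u)$. Let $n$ be the smallest multiple of $T$ with $n\ge n_0\Gamma^2$. Then $n_0\le n\le4W\Gamma^2$ and $\rho^2\sqrt{Wun}/48\ge4Wc$. By Lemma 4, the expectation of (14) is at least

$$\frac{\rho^2\sqrt{Wun}}{96\cdot2n}\ge\frac{\rho^2\sqrt u}{384\,\Gamma}\ge\frac{\rho^4}{10^5}H(u,c),\qquad\text{where }H(u,c)\triangleq\frac u{c+\sqrt u}.\tag{15}$$

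For construction (a), use independent active periods. The bracket in (2) is bounded, so by the reverse Fatou lemma some sample path has a gap at least as large as (15). For construction (b), the algorithm is deterministic, so the construction defines a single sample path.

We have proved (15) for $u=r^2T/W$ when $T\ge2$ and $r\le\kappa$. In setting (b), we have also proved it for $u=r/W$ when $8/W\le r\le\kappa$.

It remains to cover all $r$. The function $H$ is increasing and subadditive in $u$, is decreasing in $c$, and satisfies $H(\lambda u,c)\le\lambda H(u,c)$ for $\lambda\ge1$. By subadditivity, it suffices to treat the two terms of $v(r)$ separately.

- If $T=1$, the term $r^2T/W$ is at most the term $r/W$.
- If $r>\kappa$, then for either term, $H$ is at most $\kappa^{-2}$ times its value at $r=\kappa$, because $c_1$ is non-decreasing.
- If $r<8/W$, then $H(r/W,c_1(r))\le3/W$. At $r=\kappa$, which is covered because $\kappa W\ge8$, we have $H(\kappa/W,c_1(\kappa))\ge\kappa/(2W)$.

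So some covered choice has $H\ge\kappa^2\Delta_1/12$ up to an arbitrarily small error. With (15), this proves the theorem. □

Curvature enters (14) only through the term $\psi n_0$, which is present because the target averages utilities over frames. Suppose the reference schedule were scored by the utility of its average throughput. Taking the tangent of $g_1$ at that throughput would remove the term, and $n=n_0$, $r=\kappa$ would give $\Omega(\sqrt{T/W})$ for every utility when $T\geq2$. The improvement in Theorem 1 is thus specific to the way the metric of [1] is scored.

## IV. MULTI-HOP NETWORKS

In a multi-hop network, the channel determines a set of link rate vectors, and $W$ bounds the end-to-end delay. As in [1], the lookahead policy chooses admissions and link flows so that, over each frame, the inflow to every node other than the destination is at most the service offered to it. We again take $\epsilon=0$ and define the gap by (2).

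For a fixed network with hop-limited routes, [1, Lemma 5 and Theorem 2] give end-to-end delay $O(V/\epsilon)$, with utility within $O(T/V)$ of the $\epsilon$-restricted target. That target is within $O(\epsilon)$ of ours, so a gap of $O(\sqrt{T/W})$ is achievable. No choice of utility improves this order in the worst case.

*Theorem 3:* Consider one session in a network consisting of a source, a relay, and a destination. Let its utility $g$ be as in Section II, with $g(1)=\kappa>0$, and let $T\ge2$. Every algorithm with worst case delay $W$, even with time-sharing and randomization, has a gap of at least $\kappa^3\sqrt{T/W}/2200$ on some sample path.

*Proof:* Use the cycles of Section III with $r=\kappa/2$, $n=n_0$, and the rates of Lemma 4(a). The source receives one unit on every slot.

On active slots, the source-to-relay link has rate $a$. The two coordinates in (13) are the rates of the relay-to-destination link and the direct link, respectively. During outages, only the direct link is on, with rate $a+\rho$. The reference schedule carries $a+\rho=3\kappa/4$ units per slot in *every* frame, so $util_k^*(T)\ge g(a+\rho)$ for all $k$.

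Data left at the relay expires during the outage. In one cycle, the algorithm therefore delivers at most

$$(an-q^+)+\Big(\rho n+\rho\sum_tp_tz_t\Big)+(a+\rho)n_0\le(a+\rho)(n+n_0)-\rho\Lambda.$$

The right derivative of $g$ at $3\kappa/4$ is at least $\kappa/4$. Bound $g$ by its tangent there. After any whole number of cycles, the expected bracket in (2) is at least

$$\frac\kappa4\cdot\frac{\rho\,r\sqrt{Tn_0}}{48\cdot2n_0}\ge\frac{\kappa^3}{2200}\sqrt{\frac TW}.$$

The reverse Fatou lemma again gives a single sample path. □

In one hop, an outage that strands a user's data also lowers the lookahead policy's rate for that user. With a relay, data can be stranded while the lookahead policy keeps a constant rate on another path.

## V. CONCLUSIONS

In one-hop networks, persistent service is essentially free up to a rate proportional to the user's consumer surplus. Adapting the persistence rate in this way gives the optimal order of the gap in both settings of Theorem 2. For logarithmic utilities, it reduces the delay needed for a gap $\delta$ from $O(T/\delta^2)$ to $O(T/\delta)$ with time-sharing, and to $O(T/\delta+\delta^{-3/2})$ without. The guarantee of [1] already has the optimal worst case order when some utility is linear near zero, and in the multi-hop setting of Theorem 3.

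Our bounds concern long-run averages, and we have not optimized the convergence time. We also leave open whether randomization can remove the extra term that appears without time-sharing.

## APPENDIX A — PROOF OF LEMMA 4

*Part (a).* Let $h=r$, $K=n/T$, and $\ell=\lfloor T/2\rfloor\ge T/3$. Let $j=\lceil\sqrt{2K}\rceil\le2\sqrt K$ and $\sigma=1/(2j)$. Let $P_0,\ldots,P_K$ be a symmetric random walk with steps $\pm\sigma$, started at $1/2$ and absorbed at 0 and 1.

In frame $k\in\{0,\ldots,K-1\}$, set $p_t=P_k$ on the first $\ell$ slots and $p_t=P_{k+1}$ on the rest. Call the frame *moving* if $0<P_k<1$. In a moving frame, consider the first two blocks of $\ell$ slots. Set $x_t^*=1$ on the block with the lower price and $x_t^*=0$ on the other. On all remaining slots, set $x_t^*=1/2$. Summing over any frame:

$$\sum_t\left(\tfrac12-x_t^*\right)=0,\qquad\sum_tp_t\left(\tfrac12-x_t^*\right)=\frac{\ell\sigma}2\,1_{\{\text{moving}\}}.\tag{16}$$

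Define

$$b_t=\rho\left(1-\frac{rp_t}2-\frac{r\ell\sigma}{2T}1_{\{\text{moving}\}}\right).$$

All rates in (13) lie in $[0,1]$. By (16), the reference schedule offers exactly $aT$ and $\rho T$ in each frame.

Let $Z$ be the number of moving frames. Since $q^+\ge P_Kq$, (16) gives

$$\Lambda\ge\sum_t(P_K-p_t)z_t=r\sum_t(P_K-p_t)\left(\tfrac12-x_t\right)+\frac{r\ell\sigma}2Z.$$

The rates up to slot $t$ reveal nothing about the walk beyond its current value $p_t$. The walk is a martingale, so the last sum has mean zero.

Absorption implies $(P_K-1/2)^2=1/4$, while $\mathbb E[(P_K-1/2)^2]\le K\sigma^2$. So absorption has probability at most $K/j^2\le1/2$, and $\mathbb E[Z]\ge K/2$. Therefore

$$\mathbb E[\Lambda]\ge\frac r2\cdot\frac T3\cdot\frac1{4\sqrt K}\cdot\frac K2=\frac{\sqrt{r^2Tn}}{48}.$$

*Part (b).* Let $h=1$, $x_t^*=a$, and $b_t=\rho(1-(1-a)p_t)$. The rates lie in $[0,1]$, and the reference schedule offers $(a,\rho)$ on every slot.

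Number the active slots $0,\ldots,n-1$. Let $q_t=\sum_{t'<t}z_{t'}$ and $U=\sqrt{an}\ge2$. Let $\tau$ be the first $t$ with $|q_t|\ge U$, or $\tau=n$ if there is none. Set

$$p_t=\frac12+\frac{q_t}{2U}\quad(t<\tau),\qquad p_t=1_{\{q_\tau>0\}}\quad(t\ge\tau).$$

These prices depend only on earlier decisions. For either sign of $q_\tau$, we have $q^+-\sum_{t\ge\tau}p_tz_t\ge q_\tau^+$. Also $2\sum_{t<\tau}q_tz_t=q_\tau^2-\sum_{t<\tau}z_t^2$. Hence

$$\Lambda\ge\frac{|q_\tau|}2\left(1-\frac{|q_\tau|}{2U}\right)+\frac1{4U}\sum_{t<\tau}z_t^2.\tag{17}$$

If $|q_\tau|\ge U$, then $|q_\tau|\le U+1\le3U/2$, and the first term of (17) is at least $U/8$.

Otherwise $\tau=n$ and the first term is non-negative. The number of slots with $x_t=1$ is $an-q_n\ge U^2-U\ge U^2/2$. Each has $z_t^2=(1-a)^2\ge1/4$, so the second term is at least $U/32$.

In both cases, $\Lambda\ge U/32\ge\sqrt{rn}/48$. □
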